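# Pathwise Connectivity of the Integer Points of a Five-Dimensional Polytope Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete filled function method leaves a local minimizer by taking unit steps through feasible integer points. We prove that deciding whether any such walk reaches a better point is PSPACE-complete for linear integer programs with five variables, a fixed number of inequalities and data written in binary. So is deciding whether the feasible set is pathwise connected, although these programs can be solved in polynomial time. Consequently, unless PSPACE $=\Sigma_2^p$, the connected instances do not all have discrete filled functions of polynomial circuit size. In contrast, strict pathwise connectivity of the integer points of a polytope can be tested in polynomial time in every fixed dimension. Ordinary connectivity can be tested in polynomial time in dimension two. Dimensions three and four remain open.

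**Keywords:** linear integer programming, fixed dimension, pathwise connected domain, discrete filled function, PSPACE-completeness

## 1. Introduction

Many methods of discrete optimization move between feasible integer points by changing one variable at a time. The filled function approach, which originates with Ge [9], tries to make such a search global by means of an auxiliary function that leads from the current local minimizer to a lower basin. Ng, Zhang, Li and Tian [15] formulated a discrete version, and many variants have followed (see, e.g., [6, 19]). Every such method that stays feasible depends on one question: can a better point be reached by feasible unit steps at all?

In [15] this is secured by assuming that the domain is *strictly* pathwise connected, which means that any two of its points are joined by a monotone path. Example 1 of that paper asserts that, under convex constraints, ordinary connectivity already implies the strict property. We shall see that this is true in the plane and false from dimension three on. In dimension five the two properties differ drastically in complexity.

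Earlier work bearing on the question falls into two groups. In the first, the number of variables is part of the input. Connectivity questions are then PSPACE-complete for satisfying assignments [10], subset sums [3] and integer linear systems [12]. Related questions arise for Markov bases [5] and commutative semigroups [14]. Reachability is PSPACE-hard even for a fixed vector addition system with states [7], but the moves of such a system are one-way, whereas unit steps can always be undone.

In the second group the dimension is fixed, and most results are positive. Over the integer points of a polytope one can minimize a linear function [13] or a quadratic function [1] in polynomial time, and one can count the points [2]. Connectivity has been analysed for special sets such as discrete planes [11]. Nguyen and Pak [16, 17] obtained hardness within the polynomial hierarchy by adding alternating quantifiers. We know of no earlier hardness result for unit-step connectivity in polytopes of fixed dimension.

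Our purpose is to show that this problem is PSPACE-complete in dimension five, even when the input is a fixed number of integers written in binary (Theorem 6). We deduce a conditional impossibility theorem that covers every efficiently computable filled function, whatever its formula (Theorem 7). We also obtain PSPACE-hardness of the word problem for commutative semigroups with five relations and binary exponents (Corollary 8).

Two ideas in the proof are borrowed. Simulating machines by piecewise affine maps of the integers goes back to Conway [4]; see also [8]. Points in convex position are used in [16] to handle many alternatives with few variables. The main new difficulty is that convexity creates unwanted integer points, and there is no quantifier with which to discard them. They must all be connected without creating a shortcut.

Section 2 fixes the terminology. Section 3 constructs the polytopes, and Section 4 derives the complexity results. Section 5 treats the tractable cases, and Section 6 concludes.

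## 2. Preliminaries

We study the problem

$$(P)\qquad \min\{f(x)=c^Tx : x\in X\},\qquad X=\{x\in\mathbb Z^n: Ax\le b\},$$

under the following assumption.

**Assumption 1.** The data $A,b,c$ are integral and written in binary, and $\{x\in\mathbb R^n:Ax\le b\}$ is bounded.

The first three definitions follow [15]. We write $e_i$ for the $i$th unit vector.

**Definition 1.** Two integer points are NEIGHBORS if they differ by some $\pm e_i$. A DISCRETE PATH in $X$ is a sequence of distinct points of $X$ in which consecutive points are neighbors. It is STRICT if the Euclidean distance from its first point increases at every step. Equivalently, no coordinate both increases and decreases along it. The set $X$ is (STRICTLY) PATHWISE CONNECTED if any two of its points are joined by a (strict) discrete path. Its maximal pathwise connected subsets are its COMPONENTS.

**Example 1.** The only integer points in the convex hull of
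$$(0,0,0),\ (1,0,0),\ (1,1,0),\ (1,1,1),\ (0,1,1)$$
are these five, and they form a discrete path. A strict path from the first to the last would contain $(0,1,0)$ or $(0,0,1)$. Thus convexity and connectivity do not imply strict connectivity when $n\ge3$.

**Definition 2.** A point of $X$ is a DISCRETE LOCAL MINIMIZER of a function if no neighbor in $X$ has a smaller value. Discrete steepest descent moves along one coordinate direction at a time, strictly decreasing $f$, until it reaches such a point. Ties are broken by any fixed rule. The BASIN of a local minimizer is the set of starting points from which the descent ends there. Basins are ordered by the values of their minimizers.

**Definition 3.** Let $x^*$ be a discrete local minimizer of $f$. A function $F:X\to\mathbb R$ satisfies CONDITION (D2) at $x^*$ if none of its discrete local minimizers lies in the basin of $x^*$ or in a higher basin.

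This is one of the three conditions that define a discrete filled function in [15], and the only one we need. The construction passes through two kinds of undirected graphs.

**Definition 4.** A PROGRESSION GRAPH has vertices $0,\dots,N-1$, where $N\ge2$. It is specified, in binary, by $m$ progressions
$$\{t+kd: k=0,\dots,K\}\subset\{0,\dots,N-1\}^2,\qquad d\in\mathbb Z^2,\quad 0<\|d\|_\infty<N.$$
Each pair in a progression is an edge. Loops are allowed.

**Definition 5.** A GUARDED GRID GRAPH has vertex set $Y=\Pi\cap\mathbb Z^3$, where $\Pi$ is a rational polytope. It is specified by $\Pi$ and three systems $S_1,S_2,S_3$ of integral linear inequalities in $(p,s)\in\mathbb Z^3\times\mathbb Z^2$, each including bounds $|s_1|,|s_2|\le B$. Vertices $p$ and $p+e_i$ are adjacent exactly when some $s\in\mathbb Z^2$ makes $(p,s)$ satisfy $S_i$. There are no other edges.

## 3. The polytope and its properties

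We first encode a computation in a progression graph. We then draw that graph on two layers of the grid. In each layer a vertex becomes a spiral of wires, and the $i$th progression links the layers on the $i$th turn of the spirals. Finally, two extra coordinates turn the drawing into the set of all integer points of a polytope.

### 3.1. Connectivity of progression graphs is hard

**Lemma 1.** *There are a constant $m_0$, a PSPACE-complete language and a polynomial-time map from inputs to progression graphs with $m_0$ progressions such that the following holds. An input in the language gives a connected graph. Any other input gives a graph with exactly two components, one containing $0$ and the other containing $N-1$.*

**Proof:** By padding, some PSPACE-complete language is decided by a deterministic one-tape machine that never leaves the $h\ge1$ cells of its input. Write its configurations as words in $\Sigma_0^h$, recording the state in the scanned cell. Put $\Sigma=\Sigma_0\cup\{\#\}$ and $g=|\Sigma|$.

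A fixed map $\varphi:\Sigma\times\Sigma_0\times\Sigma\to\Sigma_0$ gives the next symbol of a cell from its own symbol and those of the two adjacent cells, with $\#$ standing for the ends of the tape. Halting configurations stay unchanged. The machine accepts exactly when an accepting symbol occurs in one of its first $g^h$ configurations.

We simulate it by a queue machine that stops from *every* state. The queue holds $L=h+1$ letters from $\Sigma\times\{0,\dots,g-1\}\times\{0,1\}$. A letter consists of a symbol, a clock digit and a parity. The control holds a symbol $\sigma^-$, a carry bit $\kappa$ and a parity $\pi$. Let $(\sigma,\delta,\pi')$ be the front letter and $\sigma^+$ the symbol of the second letter. A step applies the first rule that fits.

1. If $\sigma$ is accepting, accept.
2. If $\pi'\ne\pi$, or if $\sigma=\#$ and $\kappa=1$, abort.
3. If $\sigma=\#$, remove the front letter, append $(\#,\delta,1-\pi)$, and set the control to $(\#,1,1-\pi)$.
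4. Otherwise remove the front letter, append $(\varphi(\sigma^-,\sigma,\sigma^+),\,(\delta+\kappa)\bmod g,\,1-\pi)$, and set the control to $(\sigma,\lfloor(\delta+\kappa)/g\rfloor,\pi)$.

No step creates or destroys a symbol $\#$. If the queue contains none, then $\pi$ never changes, and the run stops at the latest when the first appended letter reaches the front. Otherwise, consider the possibly empty stretch of letters between one $\#$ and the cyclically next one. Each pass that starts from the first of these adds one to the base-$g$ counter stored in the stretch. If the run has not stopped earlier, the counter overflows and rule 2 applies. Hence every run stops.

The initial state has control $(\#,1,0)$. Its queue holds the initial configuration followed by $\#$, with all digits and parities zero. From this state, successive rounds of $L$ steps read successive configurations, and rule 2 first applies at the end of the $g^h$th round. So this run accepts exactly when the input is in the language.

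Identify the letters with the digits $0,\dots,q-1$ and the controls with $0,\dots,E-1$. Both $q$ and $E$ are constants. Give the state with control $e$ and queue $w_0,\dots,w_{L-1}$ the number $1+eq^L+\sum_i w_iq^i$, and put $N=Eq^L+2$. Join each state to its successor, to $0$ if it aborts, or to $N-1$ if it accepts.

For fixed $e,w_0,w_1$, the states are
$$1+eq^L+w_0+qw_1+q^2k,\qquad 0\le k<q^{L-2}.$$
Either they are all joined to the same vertex, or their successors are $1+e'q^L+w_1+qk+w'q^{L-1}$ with $e',w'$ independent of $k$. The edges therefore form $Eq^2$ progressions.

There are $N-2$ edges, and every vertex is connected to $0$ or to $N-1$. Hence there are exactly two components. Add one more progression, consisting of the single edge from $0$ to the initial state. It merges the components exactly when the input is in the language. □

### 3.2. Each vertex becomes a planar spiral

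Fix a progression graph $G$ with $m$ progressions. Adding one if necessary, we assume that the diagonal $\{(k,k):0\le k<N\}$ is among them. Put
$$\lambda=2N^2+m,\quad \mu=\lambda-1,\quad T=\lambda^mN,\quad D=\mu T,\quad U_1=\lambda^{m+1}T-T,\quad U_0=U_1-1.$$

The *level* of an integer $w\ge0$ is the integer $i$ with $\lambda^iT\le w+T<\lambda^{i+1}T$. Its *root* and its *label* are
$$\rho(w)=\lfloor (w+T)/\lambda^i\rfloor-T\in[0,D-1],\qquad \ell(w)=\min\{\rho(w),N-1\}.$$
If $w<D$, then $\rho(w)=w$. If $w\ge D$, its *parent*
$$\operatorname{par}(w)=\lfloor (w+T)/\lambda\rfloor-T=\lfloor (w-D)/\lambda\rfloor$$
has the same root and lies one level lower. Note that $\ell(U_1)=0$ and $\ell(U_0)=N-1$. Since $\lambda^iN\le T$ for $i\le m$, we also have
$$w\text{ has level } i\le m\text{ and }\rho(w)<N\quad\Longrightarrow\quad \lfloor (w+T)/T\rfloor=\lambda^i. \tag{1}$$

**Lemma 2.** *Let $U\in\{U_0,U_1\}$ and $Q_U=[-1-U,U]\times[-U,2U]$. The grid on $Q_U\cap\mathbb Z^2$ has a spanning subgraph $H_U$ with the following properties.*

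1. *It has exactly $N$ components, labelled $0,\dots,N-1$, and the label of a point is computable in polynomial time.*
2. *A point $(x,y)$ with $0\le x,y\le U$ has label $\ell(x)$. The corner $(-1-U,-U)$ has label $\ell(U)$.*
3. *The left ends of its horizontal edges are the integer points of four polygons. The lower ends of its vertical edges are the integer points of two polygons. Each polygon is given by at most five inequalities.*

**Proof:** For $0\le w\le U$, let wire $w$ be the union of the segments
$$\begin{aligned}
\mathrm{South}_w&=[\beta_w,w]\times\{-w\},\\
\mathrm{East}_w&=\{w\}\times[-w,U+w],\\
\mathrm{North}_w&=[-1-w,w]\times\{U+w\},\\
\mathrm{West}_w&=\{-1-w\}\times[-\min\{U,D+\lambda w+\lambda-1\},\,U+w].
\end{aligned}$$
Here $\beta_w=0$ if $w<D$, and $\beta_w=-1-\operatorname{par}(w)$ otherwise. Consecutive segments in this list share an endpoint. The edges of $H_U$ are the unit segments of the wires and of the *bridge* $[N-1,D-1]\times\{1\}$.

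The wires cover all integer points of $Q_U$. Indeed, a point above $\mathrm{East}_w$ or $\mathrm{West}_w$ lies on a northern segment, and a point below one of them lies on a southern segment.

An eastern segment meets a northern or southern segment only if their indices agree. The same holds for a western and a northern segment. Finally, $\mathrm{West}_w$ meets $\mathrm{South}_{w'}$ exactly when $w'\ge D$, $w\le\operatorname{par}(w')$ and $w'\le D+\lambda w+\lambda-1$. These conditions say that $w=\operatorname{par}(w')$.

Thus, without the bridge, two wires are connected exactly when they have the same root. The bridge meets precisely the wires $N-1,\dots,D-1$. The components are therefore the unions of wires with equal label. This proves part 1. Part 2 follows because the points in question lie on $\mathrm{East}_x$ and $\mathrm{West}_U$.

For part 3, the horizontal edges are described by
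$$\begin{aligned}
&\{U\le y\le 2U,\ \ U-y-1\le x\le y-U-1\}, &&\{0\le x\le -y-1,\ \ y\ge -U\},\\
&\{x\le-1,\ \ D+\lambda(-1-x)\le -y\le U\}, &&\{y=1,\ \ N-1\le x\le D-2\}.
\end{aligned}$$
The vertical edges are described by $\{0\le x\le U,\ -x\le y\le U+x-1\}$ and, with $w=-1-x$, by
$$\{0\le w\le U,\ \ y\ge-U,\ \ -(D+\lambda w+\lambda-1)\le y\le U+w-1\}.\qquad □$$

### 3.3. One linear system carries all progressions

**Lemma 3.** *One can construct in polynomial time a system of $O(m)$ linear inequalities in $(x,y,s_1,s_2)$ with the following property. Its integer solutions satisfy $0\le x,y\le U_0$ and $|s_1|,|s_2|\le\lambda^m$, and the pairs $(\ell(x),\ell(y))$ that they produce are exactly the pairs in the progressions of $G$.*

**Proof:** Let $\{t+kd:0\le k\le K\}$ be the $i$th progression, where $1\le i\le m$. Then $K<N$. Let $d'$ be $d$ divided by the greatest common divisor of its entries. By Bézout's identity there is $\delta\in\mathbb Z^2$ with $\det(d',\delta)=1$ and $\|\delta\|_\infty\le N$. With $\mathbf 1=(1,1)$, put
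$$z_{i,k}=\lambda^i(T\mathbf 1+t+kd)-T\mathbf 1+N^2\mathbf 1+k\delta,\qquad 0\le k\le K.$$
The entries of $N^2\mathbf 1+k\delta$ lie in $[0,\lambda)$. Hence both coordinates of $z_{i,k}$ have level $i$, and their roots are the two coordinates of $t+kd$.

The step $\lambda^id+\delta$ is a primitive vector, since $\det(d',\lambda^id+\delta)=1$. So the points $z_{i,0},\dots,z_{i,K}$ are *all* the integer points of a segment. Describe this segment by four integral inequalities $\psi_{ij}(x,y)\le0$, $j=1,\dots,4$. Choose an integer $C$ that bounds every $|\psi_{ij}|$ on $[0,U_0]^2$.

Define the affine functions
$$a=1+\mu s_1+\mu^2s_2,\qquad g_i=a-\lambda^i(1+s_1-i).$$
The system consists of the bounds in the statement together with
$$1\le s_1\le m,\qquad aT\le x+T\le aT+T-1,\qquad aT\le y+T\le aT+T-1, \tag{2}$$
$$\psi_{ij}(x,y)\le Cg_i\qquad(1\le i\le m,\ 1\le j\le4). \tag{3}$$
We shall use the binomial congruence $\lambda^i\equiv1+i\mu\pmod{\mu^2}$.

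Given $(x,y)=z_{i,k}$, take $s_1=i$ and $s_2=(\lambda^i-1-i\mu)/\mu^2$. The bounds hold and $a=\lambda^i$, so (2) follows from (1). We have $g_i=0$. For $i'\ne i$ we have
$$g_{i'}=\lambda^i-\lambda^{i'}(1+i-i')\ge1.$$
Indeed, the bracket is nonpositive when $i'>i$, and it is smaller than $\lambda^{i-i'}$ when $i'<i$. Hence (3) holds, and every pair in every progression is produced.

Conversely, take an integer solution. If both $\rho(x)$ and $\rho(y)$ are at least $N$, it produces $(N-1,N-1)$, which lies on the diagonal. Otherwise one of $x,y$ has a root smaller than $N$. Its level $i$ is at most $m$, because $x,y\le U_0$. By (1) and (2), $a=\lambda^i$, and so $s_1\equiv i\pmod\mu$. Since $m<\mu$, this gives $s_1=i\ge1$ and $g_i=0$. Now (3) forces $(x,y)=z_{i,k}$ for some $k$. □

### 3.4. Two more coordinates give a convex set

The next lemma replaces each vertex of a guarded grid graph by a large polygon, close to an octagon. The polygons of two neighboring vertices barely touch, and their overlap is a copy of the system that guards the edge.

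**Lemma 4.** *From a guarded grid graph one can construct in polynomial time a polytope $\Omega\subset\Pi\times\mathbb R^2$ with the following properties. It has two more inequalities than $\Pi,S_1,S_2,S_3$ together.*

1. *For each $p\in Y$, the set $\{u\in\mathbb Z^2:(p,u)\in\Omega\}$ is nonempty and pathwise connected.*
2. *For $p,p+e_i\in Y$, the two corresponding sets intersect exactly when $p$ and $p+e_i$ are adjacent in the graph.*

**Proof:** Write each inequality of $S_i$ as $\langle\beta,s\rangle\le\theta_0(p)$, where $\theta_0$ is an integral affine function. If $\beta=0$, replace it by $s_1\le B+(2B+1)\theta_0(p)$. Since $|s_1|\le B$, the integer solutions do not change. We may thus assume that every $\beta$ is nonzero.

Put
$$\nu_1=(1,0),\quad\nu_2=(0,1),\quad\nu_3=(1,1),\quad\nu_4=(1,-1),\qquad (h_1,h_2,h_3,h_4)=(3,3,4,4),$$
$$o_1=(3,0),\quad o_2=(0,3),\quad o_3=(2,2).$$
Then
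$$\langle\nu_i,o_i\rangle=h_i,\qquad |\langle\nu_j,o_i\rangle|\le h_j-1\quad(j\ne i). \tag{4}$$

*Shearing the systems.* Let $\Gamma=100\max\|\beta\|_1$. The linear map $J_i\beta=\beta+\Gamma\det(\nu_i,\beta)\nu_i$ is unimodular. For each $\beta$ in $S_i$ we can write $J_i\beta=\gamma(\nu_i+\eta)$ with $\gamma\ne0$ and $\|\eta\|_1\le1/100$. To see this, take $\eta=0$ if $\beta$ is parallel to $\nu_i$, and otherwise take $\gamma=\Gamma\det(\nu_i,\beta)$ and $\eta=\beta/\gamma$.

Substitute $s=J_i^Tr$ and divide by $|\gamma|$. The system $S_i$ becomes an equivalent system in $r\in\mathbb Z^2$ whose inequalities have the form
$$\sigma\langle\nu_i+\eta,r\rangle\le\theta(p),\qquad\sigma\in\{1,-1\}. \tag{5}$$
Both signs occur, because the bounds on $s$ have opposite normals.

Choose an integer $\Lambda\ge100$ such that $\Lambda/100$ bounds $\|r\|_\infty$ for all solutions of these systems, and also bounds every $|\theta(p)|$ and $|\theta(p-e_i)|$ for $p\in\Pi$. Such a number can be computed in polynomial time.

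*The polytope.* Define $W(p)\subset\mathbb R^2$ by $|\langle\nu_4,v\rangle|\le4\Lambda$ and, for each inequality (5) of each system, by
$$\begin{aligned}
\langle\nu_i+\eta,\ v-\Lambda o_i\rangle&\le\theta(p) &&\text{if }\sigma=1,\\
-\langle\nu_i+\eta,\ v+\Lambda o_i\rangle&\le\theta(p-e_i) &&\text{if }\sigma=-1.
\end{aligned} \tag{6}$$
Let
$$\Omega=\Big\{(p,u):\ p\in\Pi,\ \ u-2\Lambda\sum_{i=1}^3p_io_i\in W(p)\Big\}.$$
All these inequalities are linear in $(p,u)$.

Every inequality of $W(p)$ has a *type* $(\sigma,j)$, in the sense that it can be written as
$$\sigma\langle\nu_j,v\rangle\le h_j\Lambda+\xi,\qquad |\xi|\le(\|v\|_\infty+4\Lambda)/100, \tag{7}$$
where $\xi$ depends on $p$ and $v$. All eight types occur. Those with $j=1,2$ imply $\|v\|_\infty<4\Lambda$ on $W(p)$, so $\Omega$ is bounded. Whenever $\|v\|_\infty\le4\Lambda$, we have $|\xi|<\Lambda/10$.

*Part 1.* By (7), $0\in W(p)$. Let $v\ne0$ be an integer point of $W(p)$. We claim that moving a coordinate of largest absolute value one unit towards zero keeps the point in $W(p)$. The argument uses only estimates that are invariant under signed permutations of the coordinates, so assume $v_1\ge|v_2|$.

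The types with $j=3,4$ give $v_1+|v_2|\le4.1\Lambda$, and hence $|v_2|\le2.05\Lambda$. Put $v'=v-(1,0)$, and consider the first coordinate of $\sigma\nu_j$.

- If it is $1$, the coefficient of $v_1$ in the inequality is positive, so $v'$ satisfies it.
- If it is $0$, then $\sigma\langle\nu_j,v'\rangle\le2.05\Lambda$, and (7) holds.
- If it is $-1$, then $\sigma\langle\nu_j,v'\rangle\le1-v_1+|v_2|\le1$, and (7) holds.

This proves the claim. Every integer point of $W(p)$ is therefore connected to $0$.

*Part 2.* The two sets intersect exactly when some $r\in\mathbb Z^2$ satisfies
$$r+\Lambda o_i\in W(p)\qquad\text{and}\qquad r-\Lambda o_i\in W(p+e_i).$$
By (6), the inequalities of type $(1,i)$ in the first condition and of type $(-1,i)$ in the second are precisely the system (5) at $p$. So an intersection implies an edge.

Conversely, let $r$ solve that system. Then $\|r\|_\infty\le\Lambda/100$. By (4), in each remaining inequality the left side of (7) is at most $(h_j-1)\Lambda+\Lambda/50$. These inequalities therefore hold as well. □

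### 3.5. The polytope has the components of the graph

**Theorem 5.** *From a progression graph $G$ with $m$ progressions one can construct in polynomial time a polytope in $\mathbb R^5$ with $O(m)$ inequalities. Its set of integer points is $X=X_0\cup X_1$, where $x_3=z$ on $X_z$. There is a labelling $X\to\{0,\dots,N-1\}$, computable in polynomial time, with the following properties.*

1. *Neighbors in the same layer $X_z$ have equal labels. Neighbors in different layers have labels that are equal or adjacent in $G$.*
2. *The labelling induces a bijection between the components of $X$ and those of $G$.*
3. *The lexicographically least points of $X_1$ and $X_0$ have labels $0$ and $N-1$, respectively, and they are not neighbors.*

**Proof:** Use coordinates $p=(x,y,z)$. Place $H_{U_1}$ in the plane $z=1$. Place $H_{U_0}$, with $x$ and $y$ interchanged, in the plane $z=0$. The convex hull $\Pi$ of the two rectangles has six inequalities and no further integer points. Join $(x,y,0)$ to $(x,y,1)$ whenever $(x,y)$ extends to an integer solution of the system in Lemma 3.

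This is a guarded grid graph, with that system as $S_3$. To obtain $S_1$ and $S_2$, recall that in each layer the edges of one direction are described by at most four polygons. Assign a polygon to each value of $(z,s_1,s_2)\in\{0,1\}^3$, with repetitions if necessary. Require $0\le s_1,s_2\le1$. Relax the inequalities of each polygon by a sufficiently large multiple of the Hamming distance from $(z,s_1,s_2)$ to its assigned value. That distance is affine on $\{0,1\}^3$, so this gives $O(1)$ linear inequalities.

By Lemma 2, each layer has one component for each label. An edge between the layers at $(x,y)$ joins the labels $\ell(x)$ and $\ell(y)$. By Lemma 3, these edges realize exactly the pairs in the progressions, including the diagonal. The components of the guarded grid graph therefore correspond to those of $G$.

Apply Lemma 4, and give $(p,u)$ the label of $p$. Parts 1 and 2 follow. The lexicographically least points of the layers lie over the corners $(-1-U_1,-U_1,1)$ and $(-U_0,-1-U_0,0)$. Their labels are $\ell(U_1)=0$ and $\ell(U_0)=N-1$, and their first coordinates differ by two. □

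## 4. Complexity of the global search

**Theorem 6.** *There is an absolute constant $m_*$ such that both questions below are PSPACE-complete for problem $(P)$ under Assumption 1, with $n=5$ and at most $m_*$ inequalities.*

1. *Is $X$ pathwise connected?*
2. *Given a discrete local minimizer $x^*$, does some discrete path in $X$ lead from $x^*$ to a point with a smaller value of $f$?*

*Hardness persists if $X$ has at most two components, the unique global minimizer $x^{**}$ is given, and $x^*$ is the unique second-best point.*

**Proof:** The points of $X$ have polynomial encoding length, so both problems belong to PSPACE by Savitch's theorem [18].

For hardness, apply Theorem 5 to the graphs of Lemma 1. The number of inequalities is bounded by a constant. Compute an integer $R$ with $X\subset[-R,R]^5$. The function $f_0(x)=\sum_i(2R+1)^{5-i}x_i$ orders $X$ lexicographically. Its minimizers $x^*$ over $X_1$ and $x^{**}$ over $X_0$ can be found in polynomial time, because linear integer programming is polynomial in fixed dimension [13]. Put
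$$f(x)=2f_0(x)+\big(2f_0(x^{**})-2f_0(x^*)+1\big)\,x_3. \tag{8}$$

Then $f(x^*)=f(x^{**})+1$, and every other point of $X$ has value at least $f(x^{**})+2$. Since $x^*$ and $x^{**}$ are not neighbors, $x^*$ is a discrete local minimizer. The two points have labels $0$ and $N-1$. By Lemma 1 and Theorem 5, the answer to each question is yes exactly when the input is in the language. □

On a pathwise connected domain, condition (D2) can always be met at a nonglobal local minimizer: take $F(x)$ to be the length of a shortest discrete path from $x$ to a global minimizer $x^{**}$. On a strictly pathwise connected domain, even $F(x)=\|x-x^{**}\|^2$ will do. The next theorem shows that, without strictness, no short formula is to be expected. This remains so if $x^{**}$ is known and unlimited time is spent on designing $F$.

**Theorem 7.** *Consider the instances of $(P)$ with $n=5$, at most $m_*$ inequalities, a pathwise connected domain and a given nonglobal discrete local minimizer $x^*$. Suppose that each has a rational-valued function $F$ that satisfies (D2) at $x^*$ and is computed by a Boolean circuit of size polynomial in the input length. Then $\mathrm{PSPACE}=\Sigma_2^p$. If the circuit can also be constructed in polynomial time, then $\mathrm{PSPACE}=\mathrm{NP}$.*

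**Proof:** Take the instances from the proof of Theorem 6. Call a point *terminal* if its label equals $N-1$ or is adjacent to $N-1$ in $G$. This can be tested in polynomial time. All terminal points lie in the component of $x^{**}$.

The coefficient of $x_3$ in (8) is odd, hence nonzero. A descent trajectory of $f$ therefore changes layers at most once. A coordinate move within a layer preserves the label, since by convexity it is a sequence of feasible unit steps. Hence every point in the basin of $x^{**}$ is terminal. Every other basin is that of $x^*$ or a higher one. So a function satisfying (D2) has the property
$$\text{every discrete local minimizer of }F\text{ is terminal.} \tag{9}$$

Conversely, suppose that some function $F$ on $X$ has property (9). Each component contains a local minimizer of $F$, and hence a terminal point. Thus $X$ is connected.

Under the hypothesis, $X$ is therefore connected exactly when some circuit of polynomial size computes a function with property (9). Here malformed outputs are read as zero. For a given circuit, (9) is a coNP statement. So a PSPACE-complete language belongs to $\Sigma_2^p$.

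If the circuit can be constructed in polynomial time, run the construction for its allotted time and check (9), rejecting if no circuit is produced. This puts the language in coNP. Since PSPACE is closed under complement, $\mathrm{PSPACE}=\mathrm{NP}$. □

The global search in [15] follows strict paths only, and one might also try larger neighborhoods. Neither change removes the hardness in fixed dimension.

**Corollary 8.** *The following problems are PSPACE-hard, with data in binary and a fixed number of inequalities or generators.*

1. *For $(P)$ with $n=10$, decide whether a strict discrete path leads from a given discrete local minimizer to a better point.*
2. *For $n=21$ and any fixed integer $r\ge1$, decide whether $X$ is connected by steps of maximum norm at most $r$.*
3. *Decide whether two words are equal in a commutative semigroup with five defining relations.*

**Proof:** Start from a hard instance of Theorem 6.

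For part 1, let $H=(2R+1)^5\ge|X|$. Minimize $f(y-y')$ over the points $(y,y')\in\{0,\dots,H\}^{10}$ with $x^*+y-y'\in X$. The origin is a discrete local minimizer. Every path from it maps to a walk in $X$ from $x^*$. Conversely, a path in $X$ from $x^*$ lifts to a strict path, with $y$ counting the positive steps and $y'$ the negative ones.

For part 2, append to $x$ the sixteen coordinates $r\langle\sigma,x\rangle$ with $\sigma\in\{1\}\times\{-1,1\}^4$. The image of $X$ is the set of integer points of a polytope. The images of $x$ and $y$ are at distance $r\|x-y\|_1$ in the maximum norm, so the allowed steps are exactly the original unit steps.

For part 3, use one generator for each inequality, and identify words with nonnegative integer vectors. Split the $i$th column of $A$ into its positive and negative parts, $A_i=A_i^+-A_i^-$, and impose the five relations $A_i^+\sim A_i^-$. The map $x\mapsto b-Ax$ is injective, because the polytope is nonempty and bounded. It turns feasible unit steps into applications of the relations, and every application to a word $b-Ax$ arises in this way. Hence $b-Ax^*\sim b-Ax^{**}$ exactly when $x^*$ and $x^{**}$ are connected. □

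## 5. Tractable cases and a test for strict connectivity

The stronger hypothesis used in [15] is much easier to verify. Let $A$ have $M$ rows.

**Algorithm 1 (Test for strict pathwise connectivity)**

1. *Enumerate the nonzero vectors $\sigma\in\{-1,0,1\}^n$, together with a choice of one row $j(i)$ for each $i$ with $\sigma_i\ne0$.*
2. *For each choice, decide whether there are $x,y\in X$ such that $\operatorname{sign}(y_i-x_i)=\sigma_i$ for all $i$, and $x+\sigma_ie_i$ violates row $j(i)$ whenever $\sigma_i\ne0$.*
3. *Report that $X$ is strictly pathwise connected exactly when no such pair exists.*

**Theorem 9.** *For every fixed $n$, Algorithm 1 decides strict pathwise connectivity of $X$ in polynomial time. For $n\le2$ it also decides pathwise connectivity.*

**Proof:** The set $X$ is strictly pathwise connected exactly when, for all distinct $x,y\in X$, some unit step from $x$ towards $y$ is feasible. Necessity is clear, and sufficiency follows by induction on $\|x-y\|_1$. The algorithm searches for a pair that violates this condition. It solves fewer than $(2M+1)^n$ linear integer programs in $2n$ variables, each in polynomial time [13].

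The case $n=1$ of the second statement is trivial. Let $n=2$, and suppose that a shortest path between two points is not strict. Then it contains a step in one coordinate, a run of steps in the other coordinate, and the reverse of the first step. The ends of this portion lie on a line parallel to an axis. By convexity, the portion can be replaced by a shorter straight one, which is a contradiction. □

The hardness also depends on exact feasibility. If each coordinate may be off by one half, the domain becomes the familiar supercover of digital geometry, and the obstruction disappears.

**Proposition 10.** *For every convex set $\Omega\subset\mathbb R^n$, the set $(\Omega+[-\frac12,\frac12]^n)\cap\mathbb Z^n$ is strictly pathwise connected.*

**Proof:** Let $x,y$ be points of this set. Choose $p,q\in\Omega$ within distance $\frac12$ of $x,y$, respectively, in the maximum norm. Move a point along the segment from $p$ to $q$. For each $i$ and each half-integer between $x_i$ and $y_i$, choose a time at which the $i$th coordinate of the moving point equals that half-integer.

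Starting from $x$, make the corresponding unit steps towards $y$ in the order of these times, breaking ties arbitrarily. This is a strict path to $y$. At the time of a step, both of its endpoints are within distance $\frac12$ of the moving point, which lies in $\Omega$. □

## 6. Conclusions

For linear integer programs in five variables, an optimal point can be found in polynomial time. Deciding whether it can be reached from the second-best point by feasible unit steps is nevertheless PSPACE-complete. The word "strictly" in the hypothesis of the discrete filled function method is therefore essential. With it, the hypothesis can be tested efficiently for polytopes of fixed dimension. Without it, filled functions of polynomial circuit size cannot always exist, unless PSPACE collapses to $\Sigma_2^p$.

We have not determined the smallest dimension in which connectivity is hard. The problem is polynomial for $n\le2$, and the cases $n=3$ and $n=4$ are open. Our construction uses two coordinates for the wires, one to let wires cross and two to select the progressions, so a further idea seems necessary to lower the dimension. We have made no attempt to reduce the constant $m_*$.
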